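# A Short Proof of the Complexity Bounds for Tree-Clustered Inference in Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dynamic Bayesian networks can describe how concentrations of species evolve across a population of cells. Pichené, Palaniappan, Fabre and Genest track such a network approximately, by projecting its distribution on a given tree at each time point. For $N$ variables with $v\ge 2$ values and $T$ time steps, they state two bounds on the cost: $O(TNv^{\ell}(N+v^2))$ and $O(TN(N+v)\,p\,v^{p+1})$. Here $p\ge 1$ is the largest size of a parent set, and $\ell$ is the largest size of the union of the parent sets of two variables adjacent in a tree.

We prove both bounds, with unit-cost arithmetic, by one recursion that deletes a node at a time. It rests on distributivity and on counting the leaves of a tree. We compute the same distributions as the original algorithm but replace its message passing subroutine, which can exceed the first bound by a factor $v$. When $v$ is not a constant, the cases $\ell\le2$ and $p=1$ need a short additional argument, which uses Strassen's matrix multiplication.

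**Index Terms**—Dynamic Bayesian networks, tree distributions, approximate inference, variable elimination.

## 1 Introduction

Cells governed by the same pathway may hold very different concentrations of its species. A population of such cells is naturally described by a joint distribution with one variable per species, and its evolution by a *Dynamic Bayesian Network (DBN)*. The joint distribution is too large to store, so it is projected on a simpler family after every time step. Boyen and Koller [2] analyzed this scheme, and the Factored Frontier algorithm [7] uses it with independent variables. Pichené, Palaniappan, Fabre and Genest [9] use the tree distributions of Chow and Liu [3], which retain correlations between species.

The main theorem of [9], its Theorem 1, bounds the cost of this inference by an exponential in the number of parents of *two* adjacent variables. Its proof relies on a message passing algorithm for marginals. Theorem 2 of [9] lowers the exponent to the number of parents of *one* variable. That proof also constructs a separating set by tagging nodes with four labels, cuts the tree into sections, and replaces parents by separating nodes one section at a time. We know of no other proofs of these theorems.

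In this paper, both theorems follow from a single recursion. We sum out the non-parents of degree at most two, so that every leaf is a parent. A leaf used by just one of the two variables is handed over to its neighbor. A leaf used by both is fixed to each of its $v$ values in turn, which multiplies the number of subproblems by $v$ and divides the size of their tables by $v$. No messages, separating sets or sections have to be constructed. The first theorem needs only two of these three moves.

We prove the bounds with their full dependence on $v$. This requires some care, because the count of message passing operations in [9] omits a factor $v$ (see Section 4.2). The recursion avoids this loss except for the smallest parent sets, which we treat separately.

The moves themselves are classical. Branching on a variable is Pearl's conditioning [8]. Larrosa and Dechter [6] interleave it with the elimination of variables of small degree, as do Scott and Sorkin [10] for degree at most two. Delcher et al. [4] contract probabilistic trees by products of matrices, and Kanagal and Deshpande [5] store shortcuts across junction trees. Handing a leaf over to its neighbor is a one-edge version of the replacement step in [9]. Our contribution is the rule that selects the moves, and the short count that it allows.

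Section 2 fixes the representation of tree distributions. Section 3 presents and analyzes the recursion, and Section 4 derives the two theorems. Appendix 1 covers the smallest parent sets.

## 2 Representing Tree Distributions

**Notation.** The variables $X_i$ are indexed by $I=\{1,\dots,N\}$, with $N\ge2$. They take values in a set $V$ of size $v\ge2$. For $J\subseteq I$, we write $x_J$ for a tuple in $V^J$. An arithmetic operation or an array access takes unit time, and all constants in $O(\cdot)$ are absolute.

Let $G=(I,E)$ be a tree, whose edges are also called *clusters*. Choose a root $r$, and let $\pi(u)$ be the neighbor of $u\ne r$ in the direction of $r$. A *tree distribution* on $G$ has the form

$$B(x)=B(x_r)\prod_{u\neq r}B(x_u\mid x_{\pi(u)}). \tag{1}$$

Given any distribution $Q$, its approximation $App_G(Q)$ is obtained by using $Q(x_r)$ and $Q(x_u\mid x_{\pi(u)})$ as the factors in (1). Conditioning on a value of probability zero gives, by convention, the uniform distribution. By induction from the root, $App_G(Q)$ and $Q$ have the same marginal on every cluster. A tree distribution is stored as the list of these marginals, from which the factors of (1) are obtained in time $O(Nv^2)$.

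## 3 Summing over a Tree with Low Complexity

A *weighted tree* on a set $U$ of nodes carries a table $\varphi_u(x_u)$ on each node $u$ and a table $\psi_{uw}(x_u,x_w)=\psi_{wu}(x_w,x_u)$ on each edge $\{u,w\}$. Let $\Phi(x)$ be the product of all these tables. Formula (1) is an example, with $\varphi_u=1$ for $u\ne r$.

Let $A,C\subseteq U$, and let $f(y,x_A)$ and $g(z,x_C)$ be two tables, where $y,z\in V$. We want the $v\times v$ matrix

$$Z(y,z)=\sum_{x\in V^U}\Phi(x)\,f(y,x_A)\,g(z,x_C). \tag{2}$$

A node is *marked* if it belongs to $A\cup C$. We assume that some node is marked.

### 3.1 Three Ways to Delete a Node

Each of the following moves deletes a node $u$, together with its edges and their tables.

**Elimination** applies when $u$ is unmarked and has degree 1 or 2. If its only neighbor is $w$, multiply $\varphi_w(x_w)$ by $\sum_{x_u}\varphi_u(x_u)\psi_{uw}(x_u,x_w)$. If it has two neighbors $w,w'$, join them by an edge with table

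$$\psi_{ww'}(x_w,x_{w'})=\sum_{x_u}\varphi_u(x_u)\,\psi_{uw}(x_u,x_w)\,\psi_{uw'}(x_u,x_{w'}).$$

**Sliding** applies when $u$ is a leaf, with neighbor $w$, that lies in exactly one of $A$ and $C$. If $u\in A$, replace $A$ by $A'=(A\setminus\{u\})\cup\{w\}$ and $f$ by

$$f'(y,x_{A'})=\sum_{x_u}\varphi_u(x_u)\,\psi_{uw}(x_u,x_w)\,f(y,x_A).$$

The node $w$ may already belong to $A$. If $u\in C$, do the same with $C$ and $g$.

**Branching** applies when $u$ is a leaf, with neighbor $w$, that lies in both $A$ and $C$. Remove $u$ from both sets. For each $a\in V$, form a subproblem by fixing $x_u=a$ in $f$ and $g$ and multiplying $\varphi_w(x_w)$ by $\varphi_u(a)\psi_{uw}(a,x_w)$. Add up the $v$ answers.

Elimination and sliding leave $Z$ unchanged, because they sum over $x_u$ the product of all the factors of (2) that contain $x_u$. Branching splits (2) according to the value of $x_u$. The following algorithm is therefore correct.

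> **Algorithm 1:** Computes the matrix $Z$.
>
> - If the tree has one node, evaluate (2) directly.
> - Otherwise, if some unmarked node has degree at most 2, eliminate it and recurse.
> - Otherwise, every leaf is marked. Slide or branch at a leaf, whichever applies, and recurse.

For example, take the path $1,2,3,4,5$ with $A=\{1,4\}$ and $C=\{2,5\}$. Node 3 is eliminated, and leaf 1 slides to 2. Node 2 is now a leaf in both sets, so we branch on it. In each of the $v$ subproblems, leaf 4 slides to 5 and one node remains. The total cost is $O(v^4)$, whereas summing over the four marked variables for every $(y,z)$ involves $v^6$ terms.

### 3.2 Counting the Operations

**Proposition 1.** Suppose that the tree has $N$ nodes, that $A\cup C\neq\emptyset$, and that $|A|,|C|\le m$. Algorithm 1 runs in time $O(Nv^3+m\,v^{m+2})$. If $A=C$, it runs in time $O(Nv^3+v^{m+2})$.

*Proof:* Let the choice of a move depend only on the tree and on the sets $A,C$. All subproblems then follow the same sequence of moves, ending with the evaluation at a single node. This sequence is found once, in time $O(N)$, by maintaining lists of the nodes of degree at most 2. A move writes only its new tables and shares the others. In particular, fixing $x_u=a$ in an array shifts its base address and copies nothing.

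Call the tree *reduced* if every unmarked node has degree at least 3. The algorithm starts with at most $N$ eliminations, of total cost $O(Nv^3)$, after which the tree is reduced. It then has at most $4m$ nodes. Indeed, at most $2m$ nodes are marked, these include all leaves, and a tree has no more nodes of degree at least 3 than leaves.

Now consider a slide or a branching in a reduced tree. Only the neighbor $w$ changes degree.

- A slide marks $w$, so the tree stays reduced.
- After a branching, $w$ is marked or still has degree at least 2. If it is unmarked of degree 2, it is eliminated next, and this changes no other degree. The tree is thus reduced again after at most one elimination.

In both cases a marked node remains, since the tree had a second leaf.

Say that a step has *level* $k$ if $k$ branchings precede it in the sequence. It is executed $v^k$ times. Branching removes an element from both $A$ and $C$, and no move increases their sizes. Hence $|A|,|C|\le m-k$ at level $k$. As some node is marked, $k\le m-1$. The cost after the initial eliminations splits into two parts:

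- One execution of a slide at level $k$ fills at most $v^{m-k+1}$ entries, each a sum of $v$ terms. Its $v^k$ executions cost $O(v^{m+2})$. The sequence contains at most $4m$ slides.
- Apart from slides, each level contains at most one elimination and then one branching or the final evaluation. One execution of any of these costs $O(v^3)$, recursive calls excluded. Their total cost is $O\big(\sum_{k=0}^{m-1}v^{k+3}\big)=O(v^{m+2})$, because $v\geq2$.

This proves the first bound. If $A=C$, the two sets stay equal and no slide occurs, which proves the second. □

## 4 Inference for Dynamic Bayesian Networks

### 4.1 Belief States

In a DBN, each index $i\in I$ has a set $\hat\imath\subseteq I$ of *parents*. For each time $1\le t\le T$, a table $P^t(y_i\mid x_{\hat\imath})$ gives a probability distribution on the new value $y_i$ for every tuple $x_{\hat\imath}$ of old values. As in [9], the input also includes trees $G^t=(I,E^t)$ for $0\le t\le T$ and a tree distribution $B^0$ on $G^0$. The *belief states* are defined by

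$$Q^t(y)=\sum_x B^{t-1}(x)\prod_{i\in I}P^t(y_i\mid x_{\hat\imath}),\qquad B^t=App_{G^t}(Q^t).$$

To obtain $B^t$, we only need the marginals of $Q^t$ on the clusters $\{i,j\}\in E^t$. When the other coordinates of $y$ are summed out, each of their tables contributes a factor 1. Hence

$$B^t(y_i,y_j)=\sum_x B^{t-1}(x)\,P^t(y_i\mid x_{\hat\imath})\,P^t(y_j\mid x_{\hat\jmath}). \tag{3}$$

This is an instance of (2) on the tree $G^{t-1}$. For any $J\supseteq\hat\imath\cup\hat\jmath$, it can also be written

$$B^t(y_i,y_j)=\sum_{x_J} B^{t-1}(x_J)\,P^t(y_i\mid x_{\hat\imath})\,P^t(y_j\mid x_{\hat\jmath}). \tag{4}$$

The two parameters of the bounds are

$$\ell=\max_{t,\ \{i,j\}\in E^t}|\hat\imath\cup\hat\jmath|,\qquad p=\max_{i\in I}|\hat\imath|.$$

We assume that some variable has a parent, so that $\ell\ge p\ge1$. Otherwise (3) is a product of two given vectors.

### 4.2 Complexity of the Inference Algorithm

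The inference algorithm of [9] loops over time points and clusters, and evaluates (4) by message passing. We keep its loops and its output.

> **Algorithm 2:** Clustered Factored Frontier [9].
>
> **for** $t=1,\dots,T$ **do**
> - put $B^{t-1}$ in the form (1);
> - **for** $\{i,j\}\in E^t$, compute the table $B^t(X_i,X_j)$ given by (3).

The subroutine has to change if the bounds are to hold uniformly in $v$. Proposition 2 of [9] charges each message its number of entries, but an entry may be a sum of $v$ terms. Suppose that the tree is a path and that every parent set consists of its two ends. Message passing then takes $\Theta(Nv^3)$ operations per cluster. The stated bound allows $O(Nv^2+v^4)$, which is smaller by a factor $v$ when $N=v^2$.

We use Algorithm 1 instead. For the smallest parent sets we use Proposition 2 of Appendix 1, which gives the marginals of a tree distribution on any $N$ pairs of variables in total time $O(N(N+v^3))$.

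The next two statements are Theorems 1 and 2 of [9]. We read the symbols $p$ and $\lambda$ in the bounds printed there as the parameter that each of those theorems defines, in agreement with their proofs.

**Theorem 1.** For given trees $G^0,\dots,G^T$, with $\ell\ge 1$ and unit-cost arithmetic, Algorithm 2 can be implemented to compute $B^1,\dots,B^T$ from $B^0$ in time

$$O\big(T\cdot N\cdot v^{\ell}\cdot(N+v^2)\big).$$

*Proof:* There are $T$ time steps with $N-1$ clusters each, and obtaining the form (1) costs $O(v^2)$ per cluster. For each cluster, choose $J\supseteq\hat\imath\cup\hat\jmath$ of size $\ell$. Rewrite its two transition tables as tables on $V\times V^J$, in time $O(v^{\ell+1})$.

- If $\ell\ge3$, apply Proposition 1 with $A=C=J$. The cost per cluster is $O(Nv^3+v^{\ell+2})$.
- If $\ell\le2$, obtain all the marginals $B^{t-1}(X_J)$ from Proposition 2 and evaluate (4) directly. The average cost per cluster is $O(N+v^3+v^{\ell+2})$.

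Both costs are $O(v^\ell(N+v^2))$. □

When $A=C=J$, Algorithm 1 enumerates the tuples $x_J$, and the table on the last node holds $B^{t-1}(x_J)$. It thus adds up exactly the terms of (4), as the original algorithm does. Allowing slides gives the second theorem.

**Theorem 2.** For given trees $G^0,\dots,G^T$, with $p\ge1$ and unit-cost arithmetic, one can compute $B^1,\dots,B^T$ from $B^0$ in time

$$O\big(T\cdot N\cdot(N+v)\cdot p\cdot v^{p+1}\big).$$

For $p\ge2$, time $O\big(T\cdot N\cdot(Nv^3+p\,v^{p+2})\big)$ suffices.

*Proof:* Again we bound the cost per cluster. Choose $A\supseteq\hat\imath$ and $C\supseteq\hat\jmath$ of size $p$, and rewrite the transition tables as $f(y_i,x_A)$ and $g(y_j,x_C)$, in time $O(v^{p+1})$.

- If $p\ge2$, Proposition 1 evaluates (3) in time $O(Nv^3+p\,v^{p+2})$. This is the second bound, and it implies the first because $v^3\le v^{p+1}$.
- If $p=1$, write $A=\{u\}$ and $C=\{w\}$. Proposition 2 supplies the matrix $M(a,b)=B^{t-1}(X_u=a,X_w=b)$ at average cost $O(N+v^3)$. Then (3) is the matrix product $fMg^{\mathsf T}$, which costs $O(v^3)$. The total is $O((N+v)v^2)$. □

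### Practical considerations

In the pathway models of [9], $v$ is typically 5. For constant $v$, the term $Nv^3$ is $O(N)$, so Proposition 1 gives both theorems for all parent sets and Appendix 1 is not needed. As in [9], the theorems do not count the choice of the trees or any renormalization used to correct rounding errors and missing data.

## 5 Conclusion and Perspectives

Both complexity bounds of [9] come from one observation. Once the unmarked nodes of degree at most two are gone, a leaf can either be absorbed without enlarging a table, or be fixed while shrinking both tables. For $p\ge2$, this also improves the cost per cluster from $O(Np\,v^{p+1}+p\,v^{p+2})$ to $O(Nv^3+p\,v^{p+2})$.

We have treated clusters of two variables, as the theorems of [9] do. It would be interesting to extend the recursion to trees of larger clusters, and to obtain the case $p=1$ of Theorem 2 without fast matrix multiplication.

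## APPENDIX 1: MARGINALS OF TWO VARIABLES

For $\ell\le2$ or $p=1$, the bounds do not allow $Nv^3$ operations per cluster. We therefore share matrix products between clusters, using the standard technique of jump pointers (see [1]). We also use Strassen's theorem [11]: two $v\times v$ matrices can be multiplied in $O(v^{\log_2 7})=O(v^{2.81})$ operations.

**Proposition 2.** Let $B$ be a tree distribution on $N$ variables. Given at most $N$ pairs $(u,w)$ of nodes, with $u=w$ allowed, all the tables $B(X_u,X_w)$ can be computed in total time $O(N(N+v^3))$.

*Proof:* For $c$ on the path from the root to $u$, let $K_{c,u}$ be the product of the matrices $B(x_s\mid x_{\pi(s)})$ along the path from $c$ down to $u$. Rows are indexed by the value at the upper node, and $K_{u,u}$ is the identity.

Store $K_{c,u}$ whenever the distance from $c$ to $u$ is a power of two. There are $O(N\log N)$ such matrices, and each is a factor of (1) or the product of two earlier ones. Writing the distance in binary expresses any $K_{c,u}$ as a product of $O(\log N)$ stored matrices.

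Given $(u,w)$, find their lowest common ancestor $c$ in time $O(N)$, and read $B(X_c)$ from a cluster containing $c$. Summing the other variables out of (1) gives

$$B(x_u,x_w)=\sum_{x_c}B(x_c)\,K_{c,u}(x_c,x_u)\,K_{c,w}(x_c,x_w),$$

which is one more matrix product. The total time is $O(N^2+Nv^{2.81}\log N)$.

Finally, $v^{2.81}\log N=O(N+v^3)$. If $\log N\le v^{0.19}$, the left side is at most $v^3$. Otherwise it is at most $(\log N)^{16}=O(N)$. □

Ordinary matrix multiplication is enough for Theorem 1. For $\ell=1$, the required marginals are read directly from the clusters. For $\ell=2$, the average cost per cluster becomes $O(N+v^3\log N+v^4)$, and $v^3\log N\le v^2\big((\log N)^2+v^2\big)=O(v^2(N+v^2))$.
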